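# Selfish Users on the Interference Channel with Confidential Messages: Do They Jam?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian interference channel with confidential messages when the users are selfish. Codes are public and no keys are shared in advance. A pair of codes is an equilibrium if neither user can raise its own secure generalized degrees-of-freedom (GDoF) by switching to any other code. For the symmetric channel with interference-to-signal ratio $\alpha$ (in decibel scale) and almost all channel coefficients, we determine all values of the secure sum GDoF at equilibrium. They form an interval whose upper end is the cooperative optimum. The lower end is a sawtooth function of $\alpha$ that vanishes at $\alpha=1/2,3/4,5/6,\dots$. In the same setting we find the least jamming GDoF of an equilibrium, measured by the encoders' private randomness. It is positive exactly when $0<\alpha<1$, although cooperating users need no jamming for $\alpha\le 2/3$. Finally, for arbitrary link strengths and all coefficients, we give in closed form the smallest secure GDoF to which one transmitter can hold the other user with interference of known distribution.

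## I. Introduction

Secrecy capacity was introduced by Wyner [2]. It was determined for general wiretap channels by Csiszár and Körner [3] and for Gaussian ones by Leung-Yan-Cheong and Hellman [4]. In the interference channel with confidential messages [5], each receiver is the eavesdropper of the other link. A transmitter can then protect the other user's message by cooperative jamming [6], [7].

Chen [1] asked when this is needed, and found the secure sum GDoF of the symmetric Gaussian channel. Gaussian wiretap codebooks with interference treated as noise (the GWC-TIN scheme) are optimal for $\alpha\le2/3$, and aligned jamming is optimal for $2/3<\alpha<2$. The model of [1] separates the randomness that protects a transmitter's own message from the randomness that only helps the other user. This raises the question studied here: what happens when each transmitter cares only about its own secure rate?

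We give three answers. The first two concern the symmetric channel with almost all coefficients.

1. Some equilibrium attains the cooperative secure sum GDoF. The worst equilibrium follows a sawtooth curve with infinitely many teeth, and every value in between occurs.
2. For $0<\alpha<1$ every equilibrium uses jamming, and we find the least amount. In particular, GWC-TIN is not an equilibrium in this range, even where it is optimal.
3. For arbitrary link strengths and all coefficients, we compute the min-max secure GDoF of a user. The worst interference is in general not Gaussian noise. It is a *comb*, a superposition of unstructured constellations at several power levels.

**Some related works:** Berry and Tse [8] defined equilibria over arbitrary codes for the interference channel without secrecy. We adapt their definition. We also borrow two of their ideas: extra random bits can stabilize a code, and a deviation argument forces the top signal levels to be full. In their deterministic model a user is guaranteed the levels above the interference. With secrecy the min-max problem changes, because interference also disturbs the eavesdropper.

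Yates, Tse and Li [9] studied deviations made in order to eavesdrop on a particular deterministic channel. Xie and Ulukus [10] used the same payoff as ours on a binary deterministic one-sided channel, and observed that equilibrium does not exclude jamming one's own receiver. The secrecy game of [11] assumes Gaussian signaling. The selfish transmitters of [12] share a multiple access channel and are modeled as jammers who help the eavesdropper. Chen and Geng [13] found the secure GDoF of the symmetric channel under the *best* interference, and our min-max result concerns the *worst*.

Section II gives the model and Section III the results. Section IV constructs the jamming schemes, and Section V proves the entropy formula on which the combs rest. Section VI contains the converses and Section VII concludes. We write $H$, $\mathrm h$ and $I$ for entropy, differential entropy and mutual information, in bits. The Lebesgue measure of a set $E$ of reals is $|E|$, and $x^+=\max\{x,0\}$. Implied constants never depend on $P$, on the block length, or on an input distribution.

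## II. System model and preliminaries

### A. Gaussian interference channel

As in [1], receiver $k\in\{1,2\}$ observes at time $i$
$$y_k(i)=\sum_{\ell=1}^2P^{\alpha_{k\ell}/2}h_{k\ell}\,x_\ell(i)+z_k(i).$$
Here $\alpha_{k\ell}\ge0$ and $h_{k\ell}\in(1,2]$ are fixed and known to all nodes, and the noises are independent standard Gaussians. Each input has expected power at most one, averaged over the block. We let $P\to\infty$ through powers of 4 and put $\Lambda=\frac12\log P$. A signal of amplitude $P^{t/2}$ is said to be at *level* $t$. In the symmetric case, $\alpha_{11}=\alpha_{22}=1$ and $\alpha_{12}=\alpha_{21}=\alpha$, and we write $p=1-\alpha$.

Transmitter $k$ maps a uniform message $w_k$ of rate $R_k$ to $x_k^n$, using randomness that no other node knows. The messages and randomness of the two transmitters are independent. A pair of codes is *$\epsilon$-good* if
$$\Pr[\hat w_k\ne w_k]\le\epsilon,\qquad I(w_k;y_\ell^n)\le n\epsilon\qquad(k\ne\ell).$$

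By [1, Theorem 1], the secure sum GDoF of the symmetric channel is, for almost all coefficients,
$$d_{\rm sum}(\alpha)=\begin{cases}2(1-\alpha)&0\le\alpha\le2/3\\2(2\alpha-1)&2/3\le\alpha\le3/4\\2(1-2\alpha/3)&3/4\le\alpha\le1\\2\alpha/3&1\le\alpha\le3/2\\2(2-\alpha)^+&3/2\le\alpha.\end{cases}$$
We use only the converse [1, Lemma 8 and Corollary 1], which holds for all coefficients. It uses the power constraint only through Gaussian maximum-entropy bounds, so by concavity it applies to block-averaged power.

### B. Selfish users

An *interference* of transmitter 2 is a distribution of $x_2^n$, for any $n$, that meets the power constraint and is used independently in successive blocks. Every code defines one. User 1 then faces a block-memoryless wiretap channel. Let $C_1(x_2^n)$ be its secrecy capacity per channel use. This is the best secure rate that user 1 can obtain with any code, knowing the distribution of the interference. Define $C_2(x_1^n)$ in the same way.

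The *min-max secure GDoF* of user 1 is
$$L_1=\lim_{P\to\infty}\ \frac1\Lambda\,\inf_{n,\,x_2^n}C_1(x_2^n).$$

A pair $(d_1,d_2)$ is an *equilibrium* if there is a function $\eta(P)\to0$ with the following property. For every large $P$ and every $\epsilon>0$, some $\epsilon$-good pair of codes satisfies
$$|R_k-d_k\Lambda|\le\eta\Lambda,\qquad C_k(x_\ell^n)\le R_k+\eta\Lambda\qquad(k\neq \ell).\tag{1}$$

The *jamming rate* of a code is $J_k=H(x_k^n|w_k)/n$, which may be infinite. It counts all private randomness that reaches the channel, whatever its purpose. An equilibrium has jamming GDoF at most $\rho$ if its codes can also be chosen with $J_1+J_2\le(\rho+\eta)\Lambda$. Let $\rho_{\min}$ be the infimum of such $\rho$ over all equilibria. The GWC-TIN scheme has $J_k\le\frac12\log5$, so its jamming GDoF is zero.

### C. Three standard facts

**(F1)** If $(q,x_1^n)$ is independent of the interference and the noises, and $x_1^n$ meets the power constraint, then $nC_1(x_2^n)\ge I(q;y_1^n)-I(q;y_2^n)$ [3].

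**(F2)** Suppose an $n$-vector can be estimated from an observation with mean-square error $O(P^r)$ per coordinate, where $r\ge0$. Then its conditional differential entropy is at most $nr\Lambda+O(n)$. The same bound holds for its conditional entropy if it is integer valued.

**(F3)** If $z^n$ is standard Gaussian and independent of $x^n$, then $\mathrm h(x^n+\sigma z^n)$ is nondecreasing in $\sigma$, and $\mathrm h(x^n+\sigma z^n)-n\log\sigma$ is nonincreasing.

## III. Main results

Put $L(\alpha)=0$ for $\alpha\ge1$. For $0\le\alpha<1$ put
$$L(\alpha)=\frac1N\min\{2Np-1,\ 1-2(N-1)p\},\qquad N=\Big\lceil\frac1{2p}\Big\rceil.\tag{2}$$

**Theorem 1.** *For the symmetric channel with $\alpha\ge0$ and almost all $\{h_{k\ell}\}\in(1,2]^{2\times2}$,*
$$\{d_1+d_2:\ (d_1,d_2)\text{ is an equilibrium}\}=[\,2L(\alpha),\ d_{\rm sum}(\alpha)\,],$$
*and each value is attained with $d_1=d_2$. For all coefficients, $(L(\alpha),L(\alpha))$ is an equilibrium and every equilibrium has $d_1,d_2\ge L(\alpha)$.*

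*Proof.* The upper bound is the converse of [1]. The lower bound follows from (1) and Theorem 3 below, whose formula reduces to $L(\alpha)$ in the symmetric case. Sections IV-A and IV-C attain the two ends, and Lemma 2 gives the values between them. ∎

Below $\alpha=1$, the function $L$ vanishes exactly at $\alpha=1-\frac1{2N}$, $N\ge1$. It has a peak of height $\frac1{N(2N-1)}$ at $\alpha=1-\frac1{2N-1}$. Some values of the sum GDoF follow.

| $\alpha$ | 0 | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 |
|---|---|---|---|---|---|---|
| best equilibrium | 2 | 1 | 2/3 | 1 | 14/15 | 8/9 |
| worst equilibrium | 2 | 0 | 1/3 | 0 | 2/15 | 0 |

**Theorem 2.** *For the symmetric channel and almost all coefficients,*
$$\rho_{\min}=\begin{cases}2\alpha&0\le\alpha\le1/2\\2(1-\alpha)&1/2\le\alpha\le3/4\\2\alpha/3&3/4\le\alpha<1\\0&1\le\alpha.\end{cases}$$
*For $\alpha<1$ the minimum is attained by an equilibrium with sum GDoF $d_{\rm sum}(\alpha)$. The lower bound holds for all coefficients.*

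*Proof.* For $\alpha<1$, see Section IV-A for the scheme and Section VI-B for the converse. For $\alpha\ge1$, silence is an equilibrium (Section IV-C). ∎

We now turn to arbitrary link strengths. Define
$$a=\alpha_{11}-\alpha_{21},\qquad b=\alpha_{11}-\alpha_{12},\qquad\Delta=\alpha_{11}+\alpha_{22}-\alpha_{12}-\alpha_{21},$$
$$D=\alpha_{11}-\alpha_{22}=a+b-\Delta,\qquad\sigma_N=\min\{a,\ b,\ \alpha_{11}-(N-1)\Delta,\ N\Delta-\alpha_{22}\}.$$

**Theorem 3.** *For all $\alpha_{k\ell}\ge0$ and all $h_{k\ell}\in(1,2]$, the limit defining $L_1$ exists and*
$$L_1=\max\Big\{0,\ \ \min\{a,b,\Delta,D\},\ \ \sup_{N\ge1}\frac{\sigma_N}{N}\Big\}.\tag{3}$$

*Proof.* Section IV-D constructs the interference. Section VI-A shows that user 1 can always obtain (3). ∎

In the symmetric case with $0<\alpha<1$, the formula of [4] shows that white Gaussian jamming of any admissible power leaves user 1 a secure GDoF of at least $1-\alpha$. This is strictly more than $L(\alpha)$.

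The last term of (3) can be read as follows. Jamming that blocks level $t$ at receiver 1 also hides level $t+\Delta$ of user 1 from receiver 2. Consider a chain $t,t+\Delta,\dots,t+(N-1)\Delta$ whose lowest level is inaudible to receiver 2 and whose highest level is out of the jammer's reach. Such a chain cannot be closed completely. Its possible starting points form the interval
$$B_N=(0,a]\cap\big(\alpha_{12}-(N-1)\Delta,\ \alpha_{11}-(N-1)\Delta\big],\qquad|B_N|=\sigma_N^+.\tag{4}$$
The jammer divides the opening into $N$ equal parts, and its unstructured constellations prevent user 1 from adding the parts up.

## IV. Jamming schemes

For a distribution of a single symbol $x_2$, let
$$S_1(x_2)=\sup\ \big[I(q;y_1)-I(q;y_2)\big].$$
The supremum is over pairs $(q,x_1)$ independent of $(x_2,z_1,z_2)$, with $q$ finite valued and $x_1\in[0,1)$. Define $S_2(x_1)$ likewise.

**Lemma 1.** *If $x_2(1),\dots,x_2(n)$ are independent, every code of user 1 satisfies*
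$$I(w_1;y_1^n)-I(w_1;y_2^n)\le\sum_{i}S_1(x_2(i))+O(n).$$
*In particular, $C_1\le S_1(x_2)+O(1)$ for i.i.d. interference.*

*Proof.* See Appendix A. ∎

A *design* specifies, for each large $P$, inputs $x_k\in[-1,1]$ that are functions of $(v_k,u_k)$. The variables $v_1,v_2,u_1,u_2$ are independent and have alphabets of size $P^{O(1)}$. Each $v_k$ is uniform on a set whose size is a power of two. The design is *stable with value $d\ge0$* if, for $k\ne\ell$,
$$H(v_k|y_k)\to0,\tag{5}$$
$$H(v_k|y_\ell,v_\ell)\ge d\Lambda-o(\Lambda),\tag{6}$$
$$S_k(x_\ell)\le d\Lambda+o(\Lambda).\tag{7}$$

**Lemma 2.** *If a design is stable with value $d$, then $(d,d)$ is an equilibrium with jamming GDoF at most $\limsup_P\sum_k[H(v_k,u_k)/\Lambda-d]$. If $d'$ lies between the values of two stable designs, then $(d',d')$ is an equilibrium.*

*Proof.* See Appendix B. ∎

For $r\ge0$, let $Q(r)$ be the largest power of two not exceeding $\max\{1,P^{r/2}\Lambda^{-4}\}$. Thus $\log Q(r)=r\Lambda-O(\log\Lambda)$.

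### A. The best equilibrium

Consider the symmetric channel with $0\le\alpha<2$. For $\alpha\ge2$ we have $d_{\rm sum}=0$, and Section IV-C applies. We use the alignment pattern of [1] with the parameters below. For $\alpha\ge3/4$ they are those of [1], and for $0<\alpha<3/4$ they include more jamming.

| $\alpha$ | $[0,\frac23]$ | $[\frac23,\frac34]$ | $[\frac34,1]$ | $[1,\frac32]$ | $[\frac32,2)$ |
|---|---|---|---|---|---|
| $\lambda_c$ | $1-\alpha$ | $1-\alpha$ | $\alpha/3$ | $\alpha/3$ | $2-\alpha$ |
| $\lambda_u$ | $\min\{\alpha,1-\alpha\}$ | $1-\alpha$ | $\alpha/3$ | $\alpha/3$ | $2-\alpha$ |
| $\lambda_p$ | $0$ | $3\alpha-2$ | $1-\alpha$ | $0$ | $0$ |

Let $v_{k,c},u_k,v_{k,p}$ be independent and uniform on $\{0,\frac1Q,\dots,\frac{Q-1}Q\}$, with $Q=Q(\lambda_c),Q(\lambda_u),Q(\lambda_p)$ respectively. Put $v_k=(v_{k,c},v_{k,p})$ and
$$x_k=\tfrac15\big[P^{-(\alpha-1)^+/2}h_{\ell\ell}v_{k,c}+P^{-(1-\alpha)^+/2}h_{k\ell}u_k+P^{(\lambda_p-1)/2}v_{k,p}\big].$$
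Receiver 1 observes
$$y_1=\tfrac15\big[g_1P^{\tau_1/2}v_{1,c}+g_2P^{\tau_2/2}(v_{2,c}+u_1)+g_3P^{\tau_3/2}u_2+h_{11}P^{\lambda_p/2}v_{1,p}\big]+O(1)+z_1,$$
where the $O(1)$ term is due to $v_{2,p}$, and
$$(g_1,g_2,g_3)=(h_{11}h_{22},\,h_{11}h_{12},\,h_{12}h_{21}),$$
$$(\tau_1,\tau_2,\tau_3)=(\min\{1,2-\alpha\},\,\min\{1,\alpha\},\,\min\{\alpha,2\alpha-1\}).$$
We verify (5)–(7) for user 1, with $d=\lambda_c+\lambda_p=d_{\rm sum}/2$. User 2 is symmetric.

*1) Decoding.* For $\alpha\le2/3$, the received points of $v_{1,c}$ are at least $\Lambda^4P^{\alpha/2}/5$ apart, and the other signals are $O(P^{\alpha/2})$.

For $\alpha>2/3$, write $Q=Q(\lambda_c)=Q(\lambda_u)$. Appendix C shows that, for almost all coefficients and all large $P$,
$$\Big|\sum_{j=1}^3g_jP^{\tau_j/2}\frac{q_j}{Q}\Big|\ge\Lambda P^{\lambda_p/2}\tag{8}$$
for every nonzero integer vector $q$ with $|q_j|\le2Q$. So receiver 1 can decode $(v_{1,c},\,v_{2,c}+u_1,\,u_2)$, subtract these terms, and decode $v_{1,p}$.

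In both cases decoding is correct for large $P$ whenever $|z_1|\le\Lambda/20$. Fano's inequality gives (5).

*2) Secrecy.* Given $(v_2,u_1)$, the observation $y_2$ reduces to
$$\tfrac15h_{21}h_{22}P^{\tau_2/2}(v_{1,c}+u_2)+O(1)+z_2 .$$
Its differential entropy is at most $\lambda_u\Lambda+O(1)$. For $\alpha\le1/2$ this follows from its amplitude. For $\alpha\ge1/2$ it follows because $v_{1,c}+u_2$ takes fewer than $2Q(\lambda_u)$ values.

Given $v_1$ as well, the entropy is at least $\log Q(\lambda_u)-O(1)$, since $\lambda_u\le\tau_2$ and the received points of $u_2$ are therefore at least one apart. Hence $I(v_1;y_2,v_2)\le I(v_1;y_2|v_2,u_1)=O(\log\Lambda)$, which gives (6).

*3) No profitable deviation.* We always have
$$S_1(x_2)\le\sup I(x_1;y_1)\le\max\{1,\alpha\}\Lambda-\mathrm h(y_1|x_1)+O(1).\tag{9}$$

Let $\alpha\le2/3$. The interference at receiver 1 is $\frac15[g_2P^{\alpha/2}v_{2,c}+g_3P^{(2\alpha-1)/2}u_2]$. We claim that it falls in any unit interval with probability at most $\Lambda^{O(1)}P^{-\alpha/2}$.

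- If $\alpha\le1/2$, fix $u_2$. The probability is then at most $O(P^{-\alpha/2})+1/Q(1-\alpha)$.
- If $1/2\le\alpha\le2/3$, only $O(1)$ values of $v_{2,c}$ are possible. Each has probability $1/Q(1-\alpha)$ and confines $u_2$ to a set of probability at most $O(P^{-(2\alpha-1)/2})+1/Q(1-\alpha)$. The claim follows because $2\alpha-1\le1-\alpha$.

The density of $y_1$ given $x_1$ obeys the same bound. So $\mathrm h(y_1|x_1)\ge\alpha\Lambda-o(\Lambda)$, and (9) gives (7).

Let $2/3<\alpha\le3/2$. By (8), the pair $(v_{2,c},u_2)$ can be decoded from $(y_1,x_1)$, so $\mathrm h(y_1|x_1)\ge2\lambda_c\Lambda-o(\Lambda)$. Since $\max\{1,\alpha\}=3\lambda_c+\lambda_p$ in this range, (9) gives (7).

Let $\alpha\ge3/2$, and put $\tilde y=h_{11}P^{1/2}x_1+z_1$. Then $I(q;y_1)\le I(q;\tilde y)$, and $y_2$ determines $\tilde y$ with mean-square error $O(P^{2-\alpha})$. By (F2),
$$I(q;y_1)-I(q;y_2)\le I(q;\tilde y|y_2)\le(2-\alpha)\Lambda+O(1).$$

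The design is therefore stable. Lemma 2 gives an equilibrium with sum GDoF $d_{\rm sum}$ and jamming GDoF at most $2\lambda_u$.

### B. Comb jamming

Fix a constant $\kappa>1+\max\alpha_{k\ell}$. A list of $Q\le P^\kappa$ points of $[0,1]$ is *flat* if a uniformly chosen entry $c$ satisfies
$$\big|\mathbb Ee^{\mathrm i\xi c}-\mathbb Ee^{\mathrm i\xi U}\big|\le\Lambda/\sqrt Q\qquad\text{for all }|\xi|\le P^\kappa,$$
where $U$ is uniform on $[0,1]$.

A list of i.i.d. uniform points is flat with probability tending to one. Indeed, at a fixed $\xi$, the real and imaginary parts of the difference each exceed $\Lambda/(3\sqrt Q)$ in modulus with probability at most $2e^{-\Lambda^2/18}$, by Hoeffding's inequality. Take a union bound over a grid of step $P^{-\kappa}$, and note that both characteristic functions are 1-Lipschitz. This use of random points to obtain Fourier decay goes back to Salem [14]; see also [15].

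A *tooth* occupying the levels $(\tau-r,\tau]$ is a signal $gP^{\tau/2}c$. Here $g>0$ is a constant, $\tau,r\le\kappa$, and $c$ is a uniform entry of a flat list of $Q(r)$ points. A *comb* is a sum of a fixed number of independent teeth $(\tau_j-r_j,\tau_j]$, which may overlap. Its *profile* is
$$\Psi(t)=t^++\sum_j\min\{r_j,(\tau_j-t^+)^+\}.$$

The next lemma shows that no independent signal can align with a comb: the entropy of the sum depends only on how concentrated the signal is at each level.

**Lemma 3.** *Let $y=gP^{\beta/2}x+s+z$, where $g>0$ and $\beta\ge0$ are constants, $s$ is a comb, $z$ is standard Gaussian, $x\in[0,1)$, and $x,s,z$ are independent. Assume $\Psi(t)\ge\Psi(\beta)$ for all $t\ge\beta$. Call the intervals $P^{(t-\beta)/2}[i,i+1)$, $i\in\mathbb Z$, the cells of level $t$. Let $\iota_t(x)$ be minus the logarithm of the probability of the level-$t$ cell containing $x$. Let $\mathcal T\subset(-\infty,\beta]$ be a fixed finite set containing $0$, $\beta$ and all $\tau_j\in(0,\beta)$. Then, uniformly in the distribution of $x$,*
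$$\mathrm h(y)=\mathbb E\min_{t\in\mathcal T}\{\iota_t(x)+\Psi(t)\Lambda\}+O(\log\Lambda).$$

*Proof.* See Section V. ∎

The assumption on $\Psi$ holds if the teeth are disjoint, or if all $\tau_j\le\beta$.

**Lemma 4.** *Let $a,b,\Delta>0$, and let $E\subset(a-\Delta,\alpha_{12}]$ be a finite union of intervals. Suppose that $x_2$ arrives at receiver 1 as a comb with disjoint teeth whose union is $E$. Put*
$$\Phi(t)=\min\{t,a\}-|E\cap(t-\Delta,t]|,\qquad0\le t\le\alpha_{11}.$$
*Then $S_1(x_2)\le(\max\Phi-\min\Phi)\Lambda+O(\log\Lambda)$.*

*Proof.* At receiver 2 the comb occupies $E+\Delta-a$. Let $\Psi_1,\Psi_2$ be its profiles at the two receivers. For $t\ge0$,
$$\Psi_1(t)=t+|E\cap(t,\infty)|,\qquad\Psi_2(t-a)=(t-a)^++|E\cap(t-\Delta,\infty)|,$$
where the second formula uses $E\subset(a-\Delta,\infty)$. Their difference is $\Phi(t)$.

The cells of $x_1$ of level $t$ at receiver 1 are its cells of level $t-a$ at receiver 2. Choose a finite $\mathcal T\subset[0,\alpha_{11}]$ large enough that Lemma 3 applies to $y_1$ with $\mathcal T$ and to $y_2$ with $\mathcal T-a$. The two minima then involve the same numbers $\iota_t(x_1)$. Hence, for every distribution of $x_1\in[0,1)$,
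$$\Lambda\min\Phi-O(\log\Lambda)\le\mathrm h(y_1)-\mathrm h(y_2)\le\Lambda\max\Phi+O(\log\Lambda).$$
Apply the upper bound to $x_1$ and the lower bound to $x_1$ given $q$, and subtract. ∎

Since $E$ lies below $\alpha_{12}$, such a comb can be sent with $|x_2|\le1$ by taking the constants of its teeth small.

### C. The worst equilibrium

Consider the symmetric channel. For $\alpha\ge1$ let both transmitters be silent. Then $S_1\le\sup I(x_1;y_1|y_2)=O(1)$ by (F2), and likewise for $S_2$. This design is stable with value 0 and uses no jamming.

Let $\alpha<1$, and let $L=L(\alpha)$ and $N$ be as in (2). Note that $0\le L\le p$. Choose a period $T$ and a width $\omega$ by
$$(T,\omega)=\begin{cases}(2p-L,\ p)&\text{if }NL=2Np-1,\\(2p+L,\ p+L)&\text{otherwise,}\end{cases}$$
and form the periodic set
$$G=\bigcup_{j\in\mathbb Z}(1-jT-\omega,\ 1-jT].$$
It has four properties.

(i) $G$ contains $(1-p,1]$ and $(-p,0]$. In the first case $NT=1$, so the interval with $j=N$ is $(-p,0]$. In the second case $1-(N-1)T=L$, so the interval with $j=N-1$ is $(-p,L]$.

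(ii) Every interval of length $2p$ meets $G$ in measure between $p$ and $p+L$. This holds because $2p=T+L$ in the first case and $2p=T-L$ in the second.

(iii) If $t\notin G$ then $t+p\in G$, because $T-\omega\le p\le\omega$.

(iv) $|G\cap(1-2p,1-p]|=L$.

Each transmitter sends a comb that occupies $G\cap(0,1]$ at its own receiver. One tooth is $(1-p,1]$, and its list index is $v_k$. The other teeth are the components of $G\cap(0,1-p]$, and their indices form $u_k$. We show that this design is stable with value $L$, for all coefficients.

*1) Decoding.* At receiver $k$, all signals other than its own top tooth are $O(P^{\alpha/2})$. Nearest-point decoding of $v_k$ can fail only if another list entry lies within $O(P^{-p/2}(1+|z_k|))$ of the one sent. For a random list, this event has average probability $O(Q(p)P^{-p/2})=O(\Lambda^{-4})$. By Markov's inequality we can fix a flat list with error probability $O(\Lambda^{-4})$. Fano's inequality gives (5).

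*2) Secrecy.* Given $v_1$, receiver 2 sees a known shift, its noise, and a comb. The teeth of this comb cover $G\cap(0,1]$ and $(G\cap(0,1-p])-p$. By (i) and (iii), they cover every level of $(0,1]$ outside $(1-2p,1-p]$. By (iv), the uncovered levels have measure at most $p-L$. Thus $\Psi(t)\ge1-p+L$ on $[0,1]$.

Lemma 3 with $x=0$ and $\beta=1$ gives
$$\mathrm h(y_2|v_1)\ge(1-p+L)\Lambda-o(\Lambda).$$
Since $\mathrm h(y_2)\le\Lambda+O(1)$, we get $I(v_1;y_2)\le(p-L)\Lambda+o(\Lambda)$. Therefore
$$H(v_1|y_2,v_2)\ge H(v_1)-I(v_1;y_2)-H(v_2|y_2)\ge L\Lambda-o(\Lambda),$$
which is (6).

*3) No profitable deviation.* Apply Lemma 4 with $E=(G\cap(0,1])-p$. Because $(-p,0]\subset G$,
$$\Phi(t)=p-\big|G\cap(t-p,\ \min\{t+p,1\}]\big|,\qquad0\le t\le1.$$
The measure on the right is at most $p+L$ by (ii). It is at least $p$, by (ii) when $t\le1-p$ and by (i) when $t\ge1-p$. So $\max\Phi-\min\Phi\le L$, which gives (7).

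### D. The worst interference for general link strengths

By [4], silence holds user 1 to GDoF $a^+$, and full-power Gaussian noise holds it to $(\min\{b,\Delta\})^+$. The better of the two gives $(\min\{a,b,\Delta\})^+$. This is at most the right side of (3) if $\min\{a,b,\Delta\}\le0$. The same is true if $\max\{a,b\}\ge\Delta$, since then $D\ge\min\{a,b\}$.

Assume from now on that $0<a,b<\Delta$, so that $\min\{a,b,\Delta,D\}=D$. By Lemmas 1 and 4, it suffices to find $E$ for which $\max\Phi-\min\Phi$ is at most the right side of (3).

Let $e$ be the indicator function of $(a-\Delta,\alpha_{11}]\setminus E$. It must equal 1 on $(\alpha_{12},\alpha_{11}]$, and we may choose it on $(a-\Delta,\alpha_{12}]$. Almost everywhere on $(0,\alpha_{11}]$,
$$\Phi'(t)=e(t)-e(t-\Delta).$$

Partition $(a-\Delta,\alpha_{11}]$ into *chains*, the residue classes modulo $\Delta$. Call a chain *low* if its least element lies in $(0,a]$. Otherwise its least element lies in $(a-\Delta,0]$. Call a chain *high* if its greatest element lies in $(\alpha_{12},\alpha_{11}]$. No other element of a chain can lie there. The chains that are both low and high and have $N$ elements are those that start in $B_N$, defined in (4).

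Set $e=0$ on chains that are only low and $e=1$ on chains that are only high. Then $\Phi'=0$ on both kinds. For the remaining chains there are two cases.

*Case 1: the number of $N$ with $\sigma_N>0$ is not one.* Set $e=1$ on the chains that are both low and high, and $e=0$ on those that are neither. Then $\Phi$ is nondecreasing, with total increase $\sum_N\sigma_N^+$. If no $\sigma_N$ is positive, this is zero. If $\sigma_N,\sigma_{N'}>0$ with $N<N'$, then
$$0<\sigma_N+\sigma_{N'}\le(N\Delta-\alpha_{22})+(\alpha_{11}-(N'-1)\Delta)=D-(N'-N-1)\Delta.$$
Since $D<\Delta$, this forces $N'=N+1$. So exactly two terms are positive, and the total increase is at most $D$.

*Case 2: exactly one $N$ has $\sigma=\sigma_N>0$.* The chains that are neither low nor high start in a finite union of intervals $B'\subset(a-\Delta,0]$, of measure
$$\sigma'=\Delta-a-b+\sigma=\sigma-D.$$
Their positive elements lie in $(a,\alpha_{12}]$, hence above $B_N$ and below $B_N+(N-1)\Delta$. These elements therefore form the sets $B'+i\Delta$ for $1\le i\le N-1$, and $B'+i\Delta$ lies between $B_N+(i-1)\Delta$ and $B_N+i\Delta$.

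Let $\delta=\min\{\sigma/N,\ \sigma'/(N-1)\}$, with $\delta=0$ if $N=1$. Choose finite unions of intervals
$$A_0\subset\dots\subset A_{N-1}=B_N,\qquad B'=A_0'\supset\dots\supset A_{N-1}',$$
with $|A_i|=(i+1)\sigma/N$ and $|A_i'|=\sigma'-i\delta$. On the remaining chains, set $e=1$ exactly on the sets $A_i+i\Delta$ and $A_i'+i\Delta$.

Then $\Phi$ rises by $\sigma/N$ across each $B_N+i\Delta$, and it falls by $\delta\le\sigma/N$ between consecutive rises. Hence
$$\max\Phi-\min\Phi=\sigma-(N-1)\delta=\max\{\sigma/N,\ D\}.$$
This proves the upper bound in Theorem 3.

## V. Proof of Lemma 3

Write $X=gP^{\beta/2}x$ and $M(x)=\min_{t\in\mathcal T}\{\iota_t(x)+\Psi(t)\Lambda\}$.

*Upper bound.* Let $t=t(x)$ be a minimizing level. Let $V$ record $t$ and the level-$t$ cell of $x$. The cell probabilities, divided by the number of levels in $\mathcal T$, form a probability distribution on pairs (level, cell). Comparing the distribution of $V$ with it gives
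$$H(V)\le\mathbb E\,\iota_{t(x)}(x)+O(1).$$
Given $V$, quantize each tooth with step $P^{t^+/2}$. The quantized values have total entropy at most $(\Psi(t)-t^+)\Lambda+O(1)$. Together with $V$, they determine $y$ with mean-square error $O(P^{t^+})$. By (F2), $\mathrm h(y)\le\mathbb EM(x)+O(1)$.

*Lower bound.* Since $\iota_\beta=0$, the integer $\lfloor M(x)\rfloor$ lies in $[0,\Psi(\beta)\Lambda]$. Condition on the event $\lfloor M(x)\rfloor=m$, and let $\pi_m>0$ be its probability.

For $t\in\mathcal T$, a level-$t$ cell that meets this event has $\iota_t\ge m-\Psi(t)\Lambda$. So for every interval $W$ of length $O(P^{t/2})$,
$$\Pr[X\in W\mid m]=O\big(2^{-m}P^{\Psi(t)/2}/\pi_m\big).\tag{10}$$
The bound also holds for $t\ge\beta$, because then $m\le\Psi(t)\Lambda$.

Number the teeth with positive top level so that $\tau_1\ge\dots\ge\tau_\nu>0$. Then (10) holds for $t=0$ and for each $t=\tau_j$, $j\le\nu$. Moreover,
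$$\Psi(\tau_j)\le\tau_j+r_1+\dots+r_{j-1},\qquad\Psi(0)\le r_1+\dots+r_\nu.\tag{11}$$

Let $\varphi_j$ be the characteristic function of the $j$th tooth $g_jP^{\tau_j/2}c_j$. Let $\chi_j$ be that of an independent variable $U_j$, uniform on $[0,g_jP^{\tau_j/2}]$. For $|\xi|\le\Lambda$ and large $P$, flatness gives
$$|\varphi_j(\xi)|^2\le2|\chi_j(\xi)|^2+\varepsilon_j,\qquad\varepsilon_j=\frac{2\Lambda^2}{Q(r_j)}\le4\Lambda^6P^{-r_j/2}.$$
Using also $|\varphi_j|\le1$, induction on the number of factors yields
$$\prod_{j\le\nu}|\varphi_j|^2\le2\sum_{j\le\nu}\varepsilon_1\cdots\varepsilon_{j-1}|\chi_j|^2+\varepsilon_1\cdots\varepsilon_\nu .$$

Let $f_Y$ denote the density of a variable $Y$ conditional on $m$. Apply Plancherel's identity to $f_y$. The noise contributes the factor $e^{-\xi^2}$, so the frequencies $|\xi|>\Lambda$ contribute $O(e^{-\Lambda^2})$. The characteristic functions of the remaining teeth have modulus at most one. Hence
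$$\int f_y^2\le2\sum_{j\le\nu}\varepsilon_1\cdots\varepsilon_{j-1}\int f_{X+U_j}^2+\varepsilon_1\cdots\varepsilon_\nu\int f_{X+z}^2+O(e^{-\Lambda^2}).$$
Every density satisfies $\int f^2\le\sup f$. By (10),
$$\sup f_{X+U_j}=O\big(2^{-m}P^{(\Psi(\tau_j)-\tau_j)/2}/\pi_m\big),\qquad\sup f_{X+z}=O\big(2^{-m}P^{\Psi(0)/2}/\pi_m\big).$$
By (11), the products of the $\varepsilon_j$ cancel these powers of $P$. Since $m=O(\Lambda)$, the term $O(e^{-\Lambda^2})$ is $O(2^{-m})$. Thus $\int f_y^2\le\Lambda^{O(1)}2^{-m}/\pi_m$, and Jensen's inequality gives
$$\mathrm h(y\mid m)\ge-\log\int f_y^2\ge m+\log\pi_m-O(\log\Lambda).$$
Average over $m$. The distribution $(\pi_m)$ has $O(\Lambda)$ atoms, so its entropy is $O(\log\Lambda)$. We obtain $\mathrm h(y)\ge\mathbb EM(x)-O(\log\Lambda)$. ∎

## VI. Converse

### A. Proof of the lower bound in Theorem 3

We may assume $a,b,\Delta>0$, since otherwise (3) is zero. Fix any interference $x_2^n$, and for real $t$ define
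$$K(t)=\frac1{n\Lambda}\,\mathrm h\big(h_{12}P^{\alpha_{12}/2}x_2^n+P^{t/2}z^n\big).$$
By (F3), $K$ is nondecreasing and 1-Lipschitz. In the rest of this subsection we omit terms $O(1/\Lambda)$, which are uniform in the interference. The power constraint gives $K(t)=t$ for $t\ge\alpha_{12}$.

Let $x_1$ be i.i.d. Gaussian with power $P^{t-\alpha_{11}}$, where $0\le t\le\alpha_{11}$. Then
$$\frac{\mathrm h(y_1^n)}{n\Lambda}=K(t),\qquad\frac{\mathrm h(y_2^n)}{n\Lambda}=\alpha_{22}-\alpha_{12}+K(\max\{t,a\}-\Delta).$$
For $0\le t'\le t$, write this input as a Gaussian $q$ plus independent Gaussian noise of power $P^{t'-\alpha_{11}}$. By (F1),
$$C_1/\Lambda\ge K(t)-K(t')-\big[K(\max\{t,a\}-\Delta)-K(\max\{t',a\}-\Delta)\big].\tag{12}$$

First take $t'=0$ and $t=\alpha_{11}$. We have
$$K(\alpha_{11})-K(\alpha_{11}-\Delta)\ge\min\{b,\Delta\},\qquad K(0)-K(a-\Delta)\le(\Delta-a)^+.$$
Therefore
$$C_1/\Lambda\ge\min\{b,\Delta\}+\min\{a,\Delta\}-\Delta=\min\{a,b,\Delta,D\}.$$

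Next suppose $\sigma_N>0$. Let $k_i$ be the increase of $K$ across $B_N+i\Delta$, for $0\le i\le N-1$. Apply (12) to the endpoints of each of these intervals. Since $B_N\subset(0,a]$, we get $C_1/\Lambda\ge k_0$. For $i\ge1$ the bracket in (12) is at most $k_{i-1}$, so $C_1/\Lambda\ge k_i-k_{i-1}$. The last interval lies above $\alpha_{12}$, so $k_{N-1}=\sigma_N$. Adding the $N$ inequalities gives $C_1/\Lambda\ge\sigma_N/N$. ∎

### B. Proof of the lower bound in Theorem 2

Consider the symmetric channel with $0<\alpha<1$. Take the codes of any equilibrium, with $\epsilon=1/P$. We write $A\lesssim B$ for $A\le B+n\,o(\Lambda)$.

**Lemma 5.** *At equilibrium, $\mathrm h(y_k^n)\gtrsim n\Lambda$ for $k=1,2$.*

*Proof.* Put $\Gamma_k(t)=\mathrm h(y_k^n+P^{t/2}\tilde z^n)-\mathrm h(y_k^n)$, where $\tilde z^n$ is an independent standard Gaussian vector. Since $y_k^n$ already contains unit noise, (F3) gives $\Gamma_k(t)\lesssim0$ for $t\le0$.

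Fix $t\le1$. We let user 1 keep its signal and superimpose a new layer $\tilde x^n$, i.i.d. Gaussian with variance $P^{t-1}/\Lambda$. Let $y_1',y_2'$ be the output blocks for the input $x_1^n+\tilde x^n$. Since $\mathrm h(y_k'|w_1,\tilde x^n)=\mathrm h(y_k^n|w_1)$,
$$I(w_1,\tilde x^n;y_k')=I(w_1;y_k^n)+\mathrm h(y_k')-\mathrm h(y_k^n).$$
Reliability, secrecy and (F3) now give
$$I(w_1,\tilde x^n;y_1')-I(w_1,\tilde x^n;y_2')\gtrsim nR_1+\Gamma_1(t)-\Gamma_2(t-p).\tag{13}$$

To meet the power constraint, multiply the input block by an independent bit $\theta$ with $\Pr[\theta=1]=\Lambda/(\Lambda+1)$. Apply (F1) with $q=(\theta,w_1,\tilde x^n)$. It shows that the left side of (13) is at most $(1+1/\Lambda)(nC_1+1)$, which is $\lesssim nR_1$ by (1).

Thus $\Gamma_1(t)\lesssim\Gamma_2(t-p)$, and in the same way $\Gamma_2(t)\lesssim\Gamma_1(t-p)$. After $\lceil1/p\rceil$ steps we obtain $\Gamma_k(1)\lesssim0$. The lemma follows because $\mathrm h(y_k^n+P^{1/2}\tilde z^n)\ge n\Lambda$. ∎

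We may assume that $J_1$ and $J_2$ are finite, so that the inputs are discrete. We prove two bounds.

*First bound.* Lemma 5 and the secrecy of $w_1$ give
$$n\Lambda\lesssim\mathrm h(y_2^n|w_1)\lesssim H(x_1^n|w_1)+H(x_2^n)\le n(J_1+J_2+R_2).$$
The pair $(y_1^n,x_1^n)$ determines $y_2^n$ with mean-square error $O(P^p)$. Also $H(x_1^n|y_1^n)\lesssim nJ_1$, because receiver 1 decodes $w_1$. Hence
$$nR_2\lesssim I(w_2;y_2^n|y_1^n)\lesssim H(x_1^n|y_1^n)+\mathrm h(y_2^n|y_1^n,x_1^n)\lesssim nJ_1+np\Lambda.$$
Together these give $n\alpha\Lambda\lesssim n(2J_1+J_2)$. Adding the symmetric inequality yields
$$J_1+J_2\ge\tfrac23\alpha\Lambda-o(\Lambda).\tag{14}$$

*Second bound.* Let $\mu=\min\{\alpha,p\}$, and let $\bar x_k=\lfloor P^{\mu/2}x_k^n\rfloor$, taken coordinatewise. These are the top $\mu$ levels of the input. Since $\mu\le p$ and $\mu\le\alpha$, (F2) gives, for $k\ne\ell$,
$$H(\bar x_k|y_k^n)\lesssim0,\qquad H(\bar x_k|y_\ell^n,x_\ell^n)\lesssim0,\qquad\mathrm h(y_k^n|\bar x_k)\lesssim n(1-\mu)\Lambda.\tag{15}$$
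The last relation and Lemma 5 imply $H(\bar x_k)\gtrsim n\mu\Lambda$. Using secrecy, then the first two relations in (15) and the decodability of $w_2$, we get
$$\begin{aligned}n\mu\Lambda&\lesssim H(\bar x_1|w_1)+I(w_1;y_2^n)+H(\bar x_1|y_2^n)\\&\lesssim H(\bar x_1|w_1)+H(x_2^n|y_2^n)\\&\lesssim H(\bar x_1|w_1)+H(x_2^n|w_2,\bar x_2).\end{aligned}$$
Add the symmetric inequality and apply the chain rule to each user. This gives
$$J_1+J_2\ge2\mu\Lambda-o(\Lambda).\tag{16}$$

By (14) and (16), $\rho_{\min}\ge2\max\{\min\{\alpha,1-\alpha\},\ \alpha/3\}$, which is the value in Theorem 2. ∎

## VII. Conclusion

For the symmetric channel with almost all coefficients, selfish users can sustain the cooperative secure sum GDoF, and they can also settle at any smaller value down to $2L(\alpha)$. For $0<\alpha<1$ every equilibrium requires jamming, even where cooperating users need none. The lower end of the interval comes from a min-max problem that we solved for all link strengths. These results are at the GDoF level and assume that no keys are shared in advance. We have not determined the full two-dimensional set of equilibria, or the equilibria of asymmetric channels.

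## Appendix A: Proof of Lemma 1

Let $m=\lfloor x_1^n\rfloor$. By (F2), $H(m)=O(n)$, so conditioning on $m$ changes each mutual information by $O(n)$. Put
$$\zeta_i=(m,\ y_1(1),\dots,y_1(i-1),\ y_2(i+1),\dots,y_2(n)).$$
The sum identity of [3] gives
$$I(w_1;y_1^n|m)-I(w_1;y_2^n|m)=\sum_i\big[I(w_1;y_1(i)|\zeta_i)-I(w_1;y_2(i)|\zeta_i)\big].$$
The triple $(\zeta_i,w_1,x_1(i))$ is independent of $(x_2(i),z_1(i),z_2(i))$. Given $\zeta_i$, the symbol $x_1(i)$ lies in a known translate of $[0,1)$. So the $i$th term is at most $S_1(x_2(i))$. The bound on $C_1$ follows from Fano's inequality and the secrecy constraint. ∎

## Appendix B: Proof of Lemma 2

*Codes.* We use the binning method of [16] with linear hashes. Fix $P$ and put
$$\delta_k=H(v_k|y_k)+1/\Lambda,\qquad R_k=\big(\min\{d\Lambda,\ H(v_k|y_\ell,v_\ell)-\delta_k-1\}\big)^+.$$
By (5) and (6), $\delta_k\to0$ and $R_k=d\Lambda-o(\Lambda)$.

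Start from $n$ i.i.d. uses of the design, and view $v_k^n$ as a binary vector. A uniformly random binary matrix maps it to a syndrome $s_k$ of $\lceil n\delta_k\rceil$ bits and a message $w_k$ of $\lfloor nR_k\rfloor$ bits. If $R_k=0$, both strings are taken to be empty. If $R_k>0$, the following hold as $n\to\infty$, on average over the matrix.

- The matrix has full row rank with probability tending to one.
- Since $\delta_k>H(v_k|y_k)$, the vector $v_k^n$ can be decoded from $(y_k^n,s_k)$ with vanishing error (Slepian–Wolf coding [17]).
- Since $\delta_k+R_k<H(v_k|y_\ell,v_\ell)$, the pair $(s_k,w_k)$ approaches, in total variation, a uniform string independent of $(y_\ell^n,v_\ell^n)$ (privacy amplification [18]).

Fix matrices with these properties. Because $s_\ell$ is a function of $v_\ell^n$, we have $I(w_k;y_\ell^n|s_1,s_2)=o(n)$. By averaging, fix values of $s_1,s_2$ for which both error probabilities and both leakage rates vanish. This conditioning keeps the users independent and the messages uniform.

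Encoder $k$ draws $v_k^n$ uniformly among the vectors with the fixed $s_k$ and the given $w_k$, and it draws $u_k^n$ i.i.d. For large $n$ these codes are $\epsilon$-good, and $J_k\le H(v_k,u_k)-R_k+1/n$.

*Deviations.* Under this code, the distribution of $v_2^n$ has divergence at most $\lceil n\delta_2\rceil$ bits from the i.i.d. uniform one. Marton's inequality [19] states that a distribution at divergence $\mathsf D$ nats from a product distribution can be coupled with it so that the expected fraction of differing coordinates is at most $\sqrt{\mathsf D/(2n)}$. For large $n$ this fraction is at most $\sqrt{\delta_2}$.

Use this coupling, with the same $u_2^n$ on both sides. The difference between $x_2^n$ and its i.i.d. counterpart then has entropy at most
$$n\big(1+\sqrt{\delta_2}\,O(\Lambda)\big)=n\,o(\Lambda).$$
Given this difference, the outputs under either interference determine those under the other. So for any code of user 1, replacing the interference by the i.i.d. one changes the information that each receiver has about $w_1$ by $o(\Lambda)$ per channel use. Lemma 1 and (7) give $C_1(x_2^n)\le d\Lambda+o(\Lambda)$. The same holds for user 2, which proves (1).

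*Intermediate values.* Concatenate the codes of two stable designs in the required proportion. Rates average, and error probabilities and leakages at most add. The deviation argument still applies, because Lemma 1 allows the distribution of $x_2(i)$ to depend on $i$. ∎

## Appendix C: Proof of (8)

We follow the measure argument of [20] and [1]. Relabel the three terms so that $\tau_1\le\tau_2\le\tau_3$. The table in Section IV-A shows that, for $2/3<\alpha<2$,
$$\tau_j\ge j\lambda_c+\lambda_p,\qquad j=1,2,3.$$

Draw the coefficients uniformly from $(1,2]^4$. For fixed $h_{11}$, the map from $(h_{22},h_{12},h_{21})$ to the three gains is injective, and its Jacobian has modulus $h_{11}^2h_{12}\ge1$. So the gains have a bounded density on $(1,4]^3$.

Fix a vector $q$ whose last nonzero entry is $q_j$. Integrating over $g_j$ first shows that (8) fails for this $q$ with probability
$$O\big(\Lambda\,Q\,P^{(\lambda_p-\tau_j)/2}/|q_j|\big).$$
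There are $O(Q^{j-1})$ choices of the earlier entries, and $\sum_{q_j}1/|q_j|=O(\Lambda)$. For large $P$ we have $Q\le P^{\lambda_c/2}\Lambda^{-4}$. The total failure probability is therefore
$$\sum_{j=1}^3O\big(\Lambda^2Q^jP^{(\lambda_p-\tau_j)/2}\big)=O(\Lambda^{-2}).$$
As $P$ runs through the powers of 4, $\Lambda$ runs through the positive integers, so these probabilities are summable. The Borel–Cantelli lemma gives (8) for almost all coefficients and all large $P$. ∎
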